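# Inherent Scheduling Complexity of Relations under Interleaving Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two miniKanren definitions of one relation can take the same number $d$ of steps, up to a constant factor, and still have very different scheduling costs. We ask how much of this cost can be removed by rewriting the program, and determine the worst case for terminating queries in the core language under its reference semantics. Every program can be rewritten, up to the order of answers, to have scheduling cost $O(d\log d)$. Our main result is that this is optimal. For the relation "is a list of bits", every correct definition has cost $\Omega(d\log d)$ on a suitable family of possibly non-ground lists, where $d$ is the number of steps of the usual definition.

## 1 Introduction

miniKanren [2] is a small relational language whose search is complete because it interleaves alternatives [4]. Interleaving has a price. Rozplokhas and Boulytchev [8] distinguish the number $d$ of semantic steps from the *scheduling factor* $t$, which also counts the work of locating the next goal. They show that one definition of list concatenation has $t=\Theta(d^2)$, and that moving its recursive call to the end gives $t=\Theta(d)$.

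The same change can also do harm. Fig. 1 shows two definitions of lists of bits, with costs obtained from the recurrences of [8]. The tail-recursive definition schedules well on ground lists and badly on lists of variables. The other behaves in the opposite way.

```
bitsᵒ     = λ l . l ≡ Nil ∨ (fresh r . l ≡ Cons(0, r) ∧ bitsᵒ r)
                          ∨ (fresh r . l ≡ Cons(1, r) ∧ bitsᵒ r)

bitsᵒ_rev = λ l . l ≡ Nil ∨ (fresh x r . l ≡ Cons(x, r) ∧ bitsᵒ_rev r
                                         ∧ (x ≡ 0 ∨ x ≡ 1))
```

| Argument | $d$ for both | $t$ for $\mathtt{bits}^o$ | $t$ for $\mathtt{bits}^o_{rev}$ |
|---|---|---|---|
| $L$ ground bits | $L$ | $L$ | $L^2$ |
| $L$ distinct variables | $2^L$ | $L\,2^L$ | $2^L$ |

**Fig. 1.** Two definitions of one relation, and their costs up to constant factors.

Is there a third definition that schedules well on every list? More generally, can a programmer always rewrite the scheduling overhead away, or does some of it belong to the relation itself? There is much freedom to exploit. A definition may measure the list first, visit its entries in any order, nest conjunctions in any way, guess values before checking them, or bind many variables in one unification.

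We prove that no such device removes the overhead. For every correct definition $R$ in core miniKanren and every large $L$, there is a list $w$ of length $L$, possibly containing variables, with

$$t(R\;w)\ \ge\ c\,D\log D,\qquad D=L+d(\mathtt{bits}^o\,w).$$

The constant $c>0$ is absolute, so it does not even help to write a separate program for each length.

After recalling the semantics (Section 2), we describe the scheduling factor in a form that lets us compare different queries (Section 3). We then show that rewriting always achieves $O(d\log d)$ on terminating queries, and achieves $O(d)$ for a class of directed programs on ground inputs (Section 4). Section 5 presents the matching lower bound, and Section 7 discusses its scope. All proofs are in Appendix A.

## 2 Background: Interleaving Search and Its Cost

We follow [8, 9]. Terms are built from variables and constructors, which include $0$, $1$, $\mathtt{Nil}$ and $\mathtt{Cons}$. Goals have the forms

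$$t_1\equiv t_2,\qquad g_1\wedge g_2,\qquad g_1\vee g_2,\qquad \mathbf{fresh}\ x\,.\,g,\qquad R(t_1,\dots,t_j).$$

A program is a finite set of definitions $R=\lambda\bar x.\,g$. It is in disjunctive normal form (DNF) if each body is a disjunction of *clauses*, each a conjunction of equalities and calls under **fresh** binders. Both connectives associate to the left.

An environment $e$ consists of a substitution and a counter of allocated variables. A state is a task $\langle g,e\rangle$, a sum $s_1\oplus s_2$, a product $s\otimes g$, or the terminal state $\Diamond$. Each step is labelled by an environment, called an *answer*, or by $\circ$. Tasks step as follows.

- An equality steps to $\Diamond$. If unification succeeds, the updated environment is an answer. No other task yields an answer.
- A **fresh** goal or a call steps to its body, with a new variable or the arguments substituted.
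- A disjunction steps to $\langle g_1,e\rangle\oplus\langle g_2,e\rangle$, and a conjunction steps to $\langle g_1,e\rangle\otimes g_2$.

For compound states, put $s\oplus\Diamond=s$ and $\Diamond\otimes g=\Diamond$. If $s\xrightarrow{l}s'$, then

$$s\oplus s_2\xrightarrow{l}s_2\oplus s',\qquad
s\otimes g\xrightarrow{\circ}\begin{cases}s'\otimes g&\text{if }l=\circ,\\ \langle g,e\rangle\oplus(s'\otimes g)&\text{if }l=e.\end{cases}$$

The value $d(s)$ is the number of steps from $s$ to $\Diamond$. The value $t(s)$ is the sum, over these steps, of the height of the leftmost branch of the current state, a task having height 1. Both are infinite if the run does not terminate. For a goal we start from the empty substitution, and the names of variables do not matter [8, Lemma 4.1]. A unification counts as one step, however large its terms are.

A compound state terminates exactly when the parts it runs do. The answers of $s_1\oplus s_2$ are, with multiplicity, those of $s_1$ and $s_2$. The answers of $s\otimes g$ are those of $\langle g,e\rangle$, over all answers $e$ of $s$. We use the following recurrences.

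**Lemma 2.1** ([8, Lemmas 3.1–3.3], with the constants from their proofs). *For terminating states,*

$$d(s_1\oplus s_2)=d(s_1)+d(s_2),\qquad t(s_1\oplus s_2)=t(s_1)+t(s_2)+\min\{2d(s_1)-1,\,2d(s_2)\}.$$

*If $e_1,\dots,e_j$ are the answers of $s$ and $s_i=\langle g,e_i\rangle$, then*

$$d(s\otimes g)=d(s)+\sum_i d(s_i),\qquad X\le t(s\otimes g)-t(s)-\sum_i t(s_i)\le 4X,$$

*where $X=d(s)+\sum_i d(s_i)-\max_i d(s_i)$, and the maximum of the empty set is $0$.*

All logarithms are binary, and $x^+=\max\{x,0\}$.

## 3 Scheduling Cost along a Branch

To compare the runs of one program on different queries, we place them all inside one tree. Fix a goal $g_0$. A *configuration* is a goal together with a stack of postponed goals. Starting from $g_0$ and the empty stack, we allow the moves

$$(g_1\vee g_2,K)\to(g_i,K)\ \ (i=1,2),\qquad (g_1\wedge g_2,K)\to(g_1,\,g_2:K),\qquad (t_1\equiv t_2,\,g:K)\to(g,K).$$

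We also allow unfolding a **fresh** goal or a call as in Section 2. No unification is performed.

A *node* is a finite sequence of moves. Its goal and its stack height $k(v)$ are those of its last configuration. We write $u\le v$ if $u$ is a prefix of $v$. Let $E(v)$ be the set of equalities that are goals of nodes $u\le v$, and let $E^-(v)$ be the corresponding set for $u<v$. An equality node with an empty stack is *final*.

Scheduling is governed by a second tree structure on the same nodes.

**Definition 3.1.** The *parent* of a non-root node $v$ is the latest $u<v$ with $k(u)\le k(v)$.

The parent is the immediate predecessor of $v$, unless $v$ was obtained by popping the stack. In that case it is the conjunction that pushed the goal of $v$, and we call the edge a *jump*. The words *edge*, *child*, *ancestor* and *descendant* always refer to this structure. A node is its own ancestor and descendant.

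Let $\theta$ replace some free variables of $g_0$ by ground terms. A node $v$ is *reached* in the run of $g_0\theta$ if $E^-(v)\theta$ is unifiable. Its *size* is the number of its reached descendants.

**Definition 3.2.** Suppose finitely many nodes are reached. Among the reached children $v'$ of $v$ with $k(v')=k(v)$, if there are any, choose one of largest size, breaking ties by a fixed rule. The edge to it is *heavy*, and all other edges are *light*. Let $\ell(v)$ be the number of light edges between the root and $v$.

Edges that raise the stack are light, so $\ell(v)\ge k(v)$. Unrolling Lemma 2.1 gives the following.

**Lemma 3.1.** *The run of $g_0\theta$ terminates if and only if finitely many nodes are reached. In that case $d(g_0\theta)$ is their number. There is one answer for each final node $v$ with $E(v)\theta$ unifiable, namely its most general unifier. Moreover,*

$$\sum_{v\text{ reached}}(1+\ell(v))\ \le\ t(g_0\theta)\ \le\sum_{v\text{ reached}}(1+4\ell(v)).$$

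Parents and stack heights do not depend on $\theta$, while heaviness does. Ancestors can be read off the stack heights.

**Lemma 3.2.** *A node $u\le x$ is an ancestor of $x$ if and only if $k(v)\ge k(u)$ whenever $u\le v\le x$. In that case $u$ is an ancestor of every such $v$.*

## 4 Upper Bounds via Program Transformation

A light edge either raises the stack or at least halves the size. So it suffices to keep the stack bounded, which can be done by passing it as an argument, as in defunctionalization [7] and binarization [11].

**Theorem 4.1.** *For every relation $R$ defined in core miniKanren, there are a DNF definition $R'$ of the same relation and a constant $C$ with the following property. If $R(\bar w)$ terminates in $d$ steps, for arbitrary terms $\bar w$, then $R'(\bar w)$ has the same answers on the variables of $\bar w$, up to order and renaming, and*

$$d(R'(\bar w))\le Cd,\qquad t(R'(\bar w))\le Cd\log d.$$

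The logarithm can be removed when the program only takes ground data apart and builds new ground data.

**Definition 4.1.** Consider a DNF program over a finite set of constructors, with the parameters of each relation divided into inputs and outputs. At a point in a clause, a variable is *known* if it is an input or occurs in an earlier conjunct. The program is *directed* if all outputs are known at the end of each clause and every conjunct is one of the following:

- a match $x\equiv C(y_1,\dots,y_j)$, with $x$ known and the $y_i$ distinct unknown variables;
- an assignment $y\equiv t$, with $y$ unknown and all variables of $t$ known;
- a call whose inputs contain only known variables and whose outputs are distinct unknown variables.

A *directed query* has ground inputs over these constructors and distinct variables as outputs.

For example, the slow concatenation of [8] is directed. Such a program can carry out its own backtracking, an idea due to Ueda [12].

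**Theorem 4.2.** *For every relation $R$ of a directed program, there are a DNF definition $R'$ and a constant $C$ with the following property. On every directed query on which $R$ terminates in $d$ steps, $R'$ has the same answers up to order and has scheduling factor at most $Cd$.*

This construction relies on inspecting an input without branching. Inspecting a bit that may be a variable offers no such guarantee, and the next section exploits this.

## 5 A Lower Bound for All Definitions

Fix a large $L$ and put $n=\lceil\log L\rceil$. A *test list* is a list of length $L$ whose entries are $0$, $1$, $\mathtt{Nil}$ or distinct variables. The definition $\mathtt{bits}^o$ terminates on every test list and takes ten steps per call.

Let $R$ be *correct on length $L$*: for $w\in\{0,1,\mathtt{Nil}\}^L$, the query $R\;w$ has an answer exactly when no entry of $w$ is $\mathtt{Nil}$. By soundness and completeness of the search [9, Theorems 1 and 2], this holds for every definition with the same denotation as $\mathtt{bits}^o$. We apply Section 3 to $g_0=R\,[y_1,\dots,y_L]$.

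For a position $p$, a set $H\subseteq\{1,\dots,p-1\}$ of *holes* and a string $z\in\{0,1\}^L$, define a test list by

$$w(p,H,z)_q=\begin{cases}z_q&\text{if }q<p\text{ and }q\notin H,\\ \mathtt{Nil}&\text{if }q=p,\\ y_q&\text{otherwise.}\end{cases}$$

The search branches at the holes and fails at $p$. The variables after $p$ make it expensive to read far ahead.

Call $R$ *tame* if it terminates on all test lists and has $t\le nL$ on all lists $z\in\{0,1\}^L$ and $w(p,\varnothing,z)$. A definition that is not tame already satisfies the lower bound. Lemmas 5.1–5.4 assume that $R$ is tame and that $L$ exceeds an absolute constant.

For each $z\in\{0,1\}^L$, choose a final node whose equalities are unifiable under $\bar y\mapsto z$. Its prefixes form the *branch of $z$*. For a node $v$ on some chosen branch, define:

- the *pattern* $\pi(v)$, the image of $(y_1,\dots,y_L)$ under a most general unifier of $E(v)$;
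- the set $F(v)$ of *fixed* positions, those at which $\pi(v)$ has a constant or repeats an earlier entry;
- the fraction $\mu(v)$ of strings $z$ whose branch contains $v$.

**Lemma 5.1.** *The entries of $\pi(v)$ are bits or variables, and $\pi(v)$ has exactly $2^{L-|F(v)|}$ instances in $\{0,1\}^L$. Hence $\mu(v)\le2^{-|F(v)|}$. Along a branch, $F(v)$ grows from the empty set to the set of all positions.*

Let $v_q=v_q(z)$ be the first node on the branch of $z$ at which $q$ is fixed. We measure the departure from a plain left-to-right scan by

$$\alpha_q=\log\frac1{\mu(v_q)}-q,\qquad \delta_q=|\{q'<q:\ q'\notin F(v_q)\}|,\qquad \xi_q=\alpha_q^++\delta_q.$$

Informally, $\alpha_q$ counts bits read or guessed in advance, and $\delta_q$ counts bits left for later. Both vanish for $\mathtt{bits}^o$. Lemma 5.1 gives

$$q-\delta_q\ \le\ |F(v_q)|\ \le\ q+\alpha_q. \tag{1}$$

The next lemma shows that working in advance has an exponential price.

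**Lemma 5.2.** *Fix $p$ and $H$. The node $v_p(z)$ is reached in the run on $w(p,H,z)$. If $\ell$ refers to that run and $z$ is uniform, then*

$$\mathbb E_z\ t(R\;w(p,H,z))\ \ge\ 2^{|H|+1}\ \mathbb E_z\!\left[2^{\alpha_p}\,(1+\ell(v_p))\right].$$

A tame definition has a low stack on average, and one parameter describes how far it departs from a scan.

**Lemma 5.3.** *Let $q\in\{1,\dots,L\}$ and $z$ be uniform and independent. Then $\mathbb E\,k(v_q)\le n$. There is also an integer $m$ with $1\le m\le2n$ such that, for $\beta=1/(4m^2)$,*

$$\Pr[\alpha_q>m-2]\ge\beta,\qquad \mathbb E\,\xi_q\le6m.$$

We now place groups of holes at geometrically increasing distances before $p$. Put

$$M=2^{10}m^3,\quad \gamma=3M,\quad B=\gamma^2,\quad h=\lceil n/\gamma\rceil,\quad \Delta=n^7,\quad b_i=\Delta B^i.$$

For $p>b_{h+1}$, let $H(p)=H_0\cup\dots\cup H_h$, where

$$H_0=\{p-n,\dots,p-1\},\qquad H_i=\{p-2b_i+1,\dots,p-2b_i+\gamma\}\quad(1\le i\le h).$$

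The group $H_0$ concentrates the work of $\mathtt{bits}^o$ near $p$. Each other group is meant to put a light edge above $v_p$.

**Lemma 5.4.** *For uniform independent $p$ and $z$, the following holds with probability at least $1-\beta/2$: we have $p>b_{h+1}$, and $\ell(v_p)\ge h/2$ in the run on $w(p,H(p),z)$.*

Informally, a heavy path can follow only one assignment to a group of holes, so most assignments leave it. Several groups can share one light edge if a single jump passes over them all, as in $\mathtt{bits}^o_{rev}$. But such a jump must be long and must land close to $p$, and the branch of $z$ does not depend on $p$. Providing such jumps for most $p$ would keep the stack too high.

Together these lemmas give the main theorem.

**Theorem 5.1.** *There are absolute constants $c>0$ and $L_0$ with the following property. Let $L\ge L_0$, and let $R$ be defined by any core miniKanren program and be correct on length $L$. Then some test list $w$ of length $L$ satisfies*

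$$t(R\;w)\ \ge\ c\,D\log D,\qquad\text{where }D=L+d(\mathtt{bits}^o\,w).$$

Since $D\ge L$ is unbounded, no transformation can replace $Cd\log d$ in Theorem 4.1 by $o(d\log d)$, even for the single relation $\mathtt{bits}^o$.

## 6 Related Work

The closest work is [8], which supplies the cost measure and its recurrences. Its symbolic method gives upper and lower bounds for a given definition. Transformations of miniKanren programs, such as partial deduction [13], have been evaluated experimentally. We know of no earlier lower bound on scheduling overhead that covers all definitions of a relation.

The constructions in Section 4 adapt those of Reynolds [7], Tarau and Boyer [11], and Ueda [12]. Our addition there is only the scheduling analysis. Van der Ploeg and Kiselyov [6] remove the quadratic cost of left-nested monadic operations by changing their representation. We keep the interpreter fixed and change the program.

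Lower bounds over all programs of a language are known in other settings. Pippenger [5] proves a logarithmic gap between pure and impure Lisp for on-line computation on atomic symbols. Hillerström, Lindley and Longley [3] show that counting the solutions of a higher-order predicate on $n$ bits needs $\Omega(n2^n)$ steps in a pure language and $O(2^n)$ with effect handlers, for predicates that read all the bits. Their gap comes from repeated computation. Ours concerns scheduling, for a first-order relation whose argument is available from the start.

Heavy and light edges come from Sleator and Tarjan [10]. The bound on inversions in the proof of Lemma 5.3 is due to Diaconis and Graham [1].

## 7 Discussion and Future Work

For terminating queries, polynomial scheduling overhead can always be rewritten away, while logarithmic overhead can be inherent in the relation. Depth-first search traverses the nodes of $\mathtt{bits}^o$ in time $O(d)$, so Theorem 5.1 also separates it from the reference interleaving search. The lower bound allows duplicate answers and arbitrary nesting of connectives, and it charges one step for any unification.

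The results have several limits. They concern the measure $t$ of the reference semantics, and do not cover other schedulers, disequality constraints or extra-logical tests for variables. The hard list depends on the definition, and the lists built in the main case have no answers. The constants $c$ and $L_0$ from our proof are far from practical. The transformations of Section 4 may reorder answers, so they give no guarantee on the time to the first answer.

Two questions remain open. One is the best overhead for $\mathtt{bits}^o$ when only satisfiable queries count. The other is whether Theorem 4.2 extends to all programs on queries with ground inputs and free outputs.

## A Proofs

**Proof of Lemma 3.1.** For a reached node $v$, let $s_v$ be the task formed by its goal under $\theta$ and the environment obtained by executing the **fresh** goals and equalities before $v$. An *exit* of $v$ is an equality descendant $u$ with $k(u)=k(v)$ and $E(u)\theta$ unifiable.

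We claim that $s_v$ terminates exactly when $v$ has finite size. We also claim that in this case $d(s_v)$ is that size, the answers of $s_v$ are the environments obtained at its exits, and

$$X_v\ \le\ t(s_v)-1-\sum_{v'}t(s_{v'})\ \le\ 4X_v. \tag{2}$$

Here $v'$ ranges over the reached children of $v$, and $X_v$ is the total size of the light ones. We use induction on $d(s_v)$ for one direction and on the size for the other.

1. An equality has no children and takes one step. It is its own exit exactly when it succeeds.
2. A **fresh** goal or a call has one child $v'$, which is heavy, and $s_v$ steps to $s_{v'}$.
3. A disjunction has two children and steps to the sum of their tasks. If their sizes are $d_1,d_2$, then $X_v=\min\{d_1,d_2\}\le\min\{2d_1-1,2d_2\}\le2X_v$. Apply Lemma 2.1.
4. A conjunction $g_1\wedge g_2$ has a child $v'$ for $g_1$, with a higher stack, and steps to $s_{v'}\otimes g_2$. Its other reached children are the immediate successors of the exits of $v'$. By induction, their tasks are the $\langle g_2,e\rangle$ for the answers $e$ of $s_{v'}$. Their exits are the exits of $v$. Lemma 2.1 applies with $X=X_v$.

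The exits of the root are the final nodes with unifiable equalities. Finally, sum (2) over all reached nodes and use $\sum_vX_v=\sum_v\ell(v)$. ∎

**Proof of Lemma 3.2.** Use induction on $x$. The case $x=u$ is trivial. Otherwise let $x'$ be the parent of $x$. All nodes from $x'$ to $x$ have stack height at least $k(x')$. If $u$ is an ancestor of $x$, it is an ancestor of $x'$, and the condition follows by induction. Conversely, the condition gives $k(u)\le k(x)$, hence $u\le x'$, and induction applies again. The last assertion holds because the condition passes from $x$ to $v$. ∎

**Proof of Theorem 4.1.** For each occurrence $g$ of a goal in the program, let $\bar x$ list the variables in scope, and introduce a constructor $C_g$ of arity $|\bar x|+1$. Define $\mathtt{run}\ c$ by the clause $c\equiv\mathtt{Nil}$ and the clauses

$$\mathbf{fresh}\ \bar x\ \kappa\ y\,.\ \ c\equiv C_g(\bar x,\kappa)\wedge\cdots$$

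completed as follows.

| $g$ | Rest of the clause |
|---|---|
| $t_1\equiv t_2$ | $t_1\equiv t_2\ \wedge\ \mathtt{run}\ \kappa$ |
| $g_1\vee g_2$ | $\mathtt{run}\ C_{g_i}(\bar x,\kappa)$, one clause for each $i$ |
| $g_1\wedge g_2$ | $\mathtt{run}\ C_{g_1}(\bar x,C_{g_2}(\bar x,\kappa))$ |
| $\mathbf{fresh}\ y\,.\,g_1$ | $\mathtt{run}\ C_{g_1}(\bar x,y,\kappa)$ |
| $S(\bar t)$, where $S$ has body $g_1$ | $\mathtt{run}\ C_{g_1}(\bar t,\kappa)$ |

Put $R'=\lambda\bar x.\ \mathtt{run}\ C_g(\bar x,\mathtt{Nil})$, where $g$ is the body of $R$.

The argument of each reached call of $\mathtt{run}$ is $\mathtt{Nil}$ or encodes a configuration. The first equality of a table clause either fails on the top constructor or only binds that clause's fresh variables. The rest of the clause performs one move of Section 3 and imposes the same equality, if any.

By induction on the number of moves, the reached calls of $\mathtt{run}$ therefore correspond to the reached non-root nodes for $R(\bar w)$. There is one further call $\mathtt{run}\ \mathtt{Nil}$ for each successful final node. So successful derivations correspond and compute the same answers, and the relation is unchanged.

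There are at most $2d$ calls, each contributing $O(1)$ nodes, so the new run has $d'=O(d)$ steps. Its stack height never exceeds 2, and every light edge that keeps the stack height at least halves the size. Thus $\ell(v)\le2+\log d'$, and Lemma 3.1 gives the bound. ∎

**Proof of Theorem 4.2.** By induction along a branch of a directed query, the known variables of the current clause are ground, and its unknown variables are distinct and unbound. So only matches can fail. We represent a point of a branch by a ground *snapshot*, which is a list of frames.

- The top frame holds a clause, a position in it, and the values of its known variables.
- Each lower frame holds the same data for a clause suspended at a call that is not its last conjunct. It also holds a *record*. For each output of that call, the record gives its value or names the output of the frame above that will supply it.
- The bottom frame holds only a record for the outputs of the query.

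Apart from the values, this information ranges over a finite set, so we store it in the frame's constructor. The successors of a snapshot are as follows.

1. An assignment or a successful match has one successor. A failed match has none.
2. A call has one successor for each clause of the callee, with a new top frame. If the call is not last, the old top frame is suspended. Otherwise that frame is dropped and the record below is updated. This is possible because each of its outputs is known or is an output of the call.
3. At the end of a clause, the top frame is dropped and the record below is completed. That frame resumes after its call. If it is the bottom frame, an answer is reported and there is no successor.

Snapshots positioned before conjuncts correspond to distinct reached nodes. Every other snapshot directly follows an equality. Hence at most $2d$ snapshots are generated, and they report exactly the original answers.

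The cases above are determined by the constructors of the top two frames and of the matched value. They are thus described by finitely many mutually exclusive linear patterns $P$, whose successors $S_1,\dots,S_j$ are terms in the variables of $P$. For each pattern, give a new relation $\mathtt{loop}(w,\bar o)$ the clause

$$w\equiv\mathtt{Cons}(P,w')\ \wedge\ \mathtt{loop}(\mathtt{Cons}(S_1,\dots\mathtt{Cons}(S_j,w')\dots),\ \bar o),$$

with $w'$ and the variables of $P$ fresh. For each pattern that reports an answer, add a second clause that makes the same match and equates $\bar o$ with the answer. Let $R'$ call $\mathtt{loop}$ on the initial snapshots, one for each clause of $R$.

Since $w$ is ground, each call consumes one snapshot, if any remain, and reaches at most one further call, which is in last position. So there are $O(d)$ nodes. At each node, the children that do not lead to a further call have total size $O(1)$. A child that does lead to one is eligible to be heavy. The light children therefore have total size $O(1)$, and $\sum_v\ell(v)=O(d)$. Apply Lemma 3.1. ∎

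The remaining proofs use the defining property of most general unifiers: $E(v)\theta$ is unifiable exactly when some instance of $\pi(v)$ agrees with $\theta$.

**Proof of Lemma 5.1.** Every string whose branch contains $v$ is an instance of $\pi(v)$, so the entries of $\pi(v)$ are bits or variables. The unfixed positions are the first occurrences of the variables. This gives the number of instances and the bound on $\mu(v)$.

The root has the pattern $(y_1,\dots,y_L)$. Later patterns are instances of earlier ones, so fixed positions stay fixed. Suppose the pattern of the final node contained a variable. Replacing all its variables by $\mathtt{Nil}$ would give a list in $\{0,1,\mathtt{Nil}\}^L$ that contains $\mathtt{Nil}$ and, by Lemma 3.1, has an answer. This contradicts correctness. ∎

**Proof of Lemma 5.2.** In the pattern of the immediate predecessor of $v_p(z)$, position $p$ holds a variable that occurs at no earlier position. Take the instantiation that gives $z$, and change the value of this variable to $\mathtt{Nil}$. The result agrees with every ground entry of $w(p,H,z)$. So $v_p(z)$ is reached.

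Put $G=\{1,\dots,p-1\}\setminus H$. The query depends only on $a=z|_G$, and we write $\ell_a$ for its number of light edges. Let $\mathcal P$ be the set of all pairs $(z|_G,v_p(z))$. By Lemma 3.1,

$$\mathbb E_z\,t(R\;w(p,H,z))\ \ge\ 2^{-|G|}\sum_{(a,x)\in\mathcal P}(1+\ell_a(x)).$$

Since $\Pr[z|_G=a,\ v_p=x]\le\mu(x)$, the sum is at least $\mathbb E_z[(1+\ell(v_p))/\mu(v_p)]$. Now substitute $1/\mu(v_p)=2^{p+\alpha_p}$ and $|G|=p-1-|H|$. ∎

**Proof of Lemma 5.3.**

1. *The stack.* Let $v$ be a node on a chosen branch at which $j(v)\ge1$ positions become fixed. On a ground list of bits, $v$ is reached exactly when the list is an instance of the pattern of its predecessor. For a uniform list this has probability $2^{j(v)-|F(v)|}\ge j(v)\mu(v)$. Tameness, Lemma 3.1 and $\ell\ge k$ give

$$nL\ \ge\ \sum_vj(v)\,\mu(v)\,k(v)\ =\ \sum_q\mathbb E_z\,k(v_q).$$

2. *The order of fixing.* Fix $z$. Let $\tau(q)$ be the rank of $q$ in the order in which positions become fixed, with ties broken arbitrarily. By (1), $\tau(q)\le|F(v_q)|\le q+\alpha_q$. As $\tau$ is a permutation,

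$$\sum_q\alpha_q\ge0,\qquad \sum_q(q-\tau(q))^+=\sum_q(\tau(q)-q)^+\le\sum_q\alpha_q^+.$$

   A position $q'<q$ counted by $\delta_q$ has $\tau(q')>\tau(q)$. So either $q'<q\le\tau(q')$ or $\tau(q)<\tau(q')<q$. There are at most $\sum_{q'}(\tau(q')-q')^+$ pairs of the first kind and $\sum_q(q-\tau(q))^+$ of the second. Hence $\mathbb E\,\xi_q\le3\,\mathbb E\,\alpha_q^+$.

3. *The choice of $m$.* Put $Y=(\alpha_q+1)^+$ and $A=\mathbb E\,Y$. Then $A\ge1$ by step 2, and $A\ge\mathbb E\,\alpha_q^+$. If $\Pr[Y>j-1]<1/(4j^2)$ held for every integer $j\ge A/2$, we would have

$$A\le\sum_{j\ge1}\Pr[Y>j-1]<\frac A2+\frac{\pi^2}{24}<A.$$

   So some integer $m\ge A/2$ has $\Pr[\alpha_q>m-2]\ge1/(4m^2)$, and then $\mathbb E\,\xi_q\le3A\le6m$.

4. *The size of $m$.* Average Lemma 5.2 with $H=\varnothing$ over $p$. Tameness gives $nL\ge2^m/(8m^2)$, which forces $m\le2n$ for large $L$. ∎

**Proof of Lemma 5.4.** By (1), on the branch of any $z$,

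$$\xi_q,\ \xi_{q'}<\Delta/2\ \text{ and }\ q'\ge q+\Delta\quad\Longrightarrow\quad v_q<v_{q'}. \tag{3}$$

For $p>b_{h+1}$, put $a_i=p-b_{i+1}$ for $0\le i\le h$, and $r_i=p-3b_i$ for $1\le i\le h$. Since $\gamma=O(n^3)$, we have $\gamma\le\Delta$ for large $L$. The positions are then arranged as

$$a_h<r_h<H_h<a_{h-1}<\dots<a_1<r_1<H_1<a_0<p,$$

with consecutive items at least $\Delta$ apart. Call all positions in this display *marked*. There are $h\gamma+2h+2=O(n^3)$ of them. Call $(p,z)$ *regular* if $p>b_{h+1}$ and $\xi_q<\Delta/2$ at every marked position.

Each marked position is $p$ minus a fixed offset, so it takes any given value with probability at most $1/L$. By Markov's inequality, the probability that $(p,z)$ is not regular is at most

$$b_{h+1}/L+O(n^3)\cdot12m/\Delta.$$

As $B^{1/\gamma}\le\sqrt2$, we have $b_{h+1}\le\Delta B^2\,2^{n/2}$. The probability is therefore $O(n^{-3})$. This is at most $\beta/4$ for large $L$, because $\beta\ge1/(16n^2)$.

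For a regular pair, let $u_i$ be the first ancestor of $v_p$ with $u_i\ge v_{a_i}$. It exists by (3), and $u_h\le\dots\le u_0\le v_p$. Call an index $i\in\{1,\dots,h\}$

- *erratic* if $\xi_{r_i}>M$;
- *skipped* if $u_i>v_{r_i}$;
- *predicted* if it is neither of these and all edges from $u_i$ to $u_{i-1}$ are heavy.

Every other index contributes a light edge above $v_p$, and different indices contribute different edges. We show that each of the three kinds has expected count at most $\beta h/32$, where irregular pairs count as zero.

1. *Erratic indices.* By Markov's inequality, a given index is erratic with probability at most $6m/M\le\beta/32$.

2. *Skipped indices.* Fix $z$. For a jump $J=(u,u')$ on its branch, let $|J|$ be the number of positions $q$ with $u<v_q<u'$. The jumps over a node correspond to the entries of its stack, so

$$\sum_J|J|=\sum_qk(v_q). \tag{4}$$

   Suppose $i$ is skipped for $p$. The parent $u$ of $u'=u_i$ precedes $v_{a_i}$, by the choice of $u_i$. So $J=(u,u')$ is a jump with

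$$u<v_{a_i}<v_{r_i}<u'\le v_p.$$

   Charge the pair $(p,i)$ to $J$. By (1) and regularity,

$$|J|\ \ge\ |F(v_{r_i})|-|F(v_{a_i})|\ \ge\ (B-3)b_i-\Delta\ \ge\ Bb_i/2.$$

   If $(p,i)$ and $(p',i)$ are both charged to $J$ and $p<p'$, then $v_{p'-3b_i}<u'\le v_p$. By (3), $p'-p<3b_i+\Delta\le4b_i$. So $J$ receives at most $4b_i$ charges with index $i$, and none unless $b_i\le2|J|/B$. Summing the geometric series, it receives at most $16|J|/B$ charges in all.

   By (4) and Lemma 5.3, the expected number of skipped indices is at most $16n/B\le16h/\gamma\le\beta h/32$.

3. *Predicted indices.* Fix $p$ and $i$. We show that a string $z$ for which $i$ is predicted is determined by the following data:

   - the node $v=v_{r_i}(z)$;
   - the bits of $z$ at the positions up to $r_i$ that are not fixed at $v$;
   - the bits of $z$ at the positions after $r_i$ that lie outside $H_i$.

   The pattern $\pi(v)$ and the second item determine $z_1,\dots,z_{r_i}$. With the third item, we know $z$ outside $H_i$. This determines the query $w(p,H(p),z)$, and hence all heavy edges.

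   The node $v$ determines its prefix $v_{a_i}$. Since $i$ is not skipped, $u_i\le v\le v_p$, so $u_i$ is an ancestor of $v$ by Lemma 3.2. The parent of $u_i$ precedes $v_{a_i}$. Hence we can recover $u_i$ as the first ancestor of $v$ that is at least $v_{a_i}$.

   Now follow heavy edges from $u_i$ to the first node at which all of $H_i$ is fixed. This path passes through $u_{i-1}$ if continued, and all of $H_i$ is fixed there by (3). So the node we find lies on the branch of $z$. Its pattern gives the bits in $H_i$ from left to right, each as a constant or a copy of an earlier bit. This determines $z$.

   It remains to count the data. Since $i$ is not erratic, $\mu(v)\ge2^{-r_i-M}$. Each branch has exactly one node at which $r_i$ becomes fixed, so there are at most $2^{r_i+M}$ choices of $v$. The second item has at most $M$ bits, and the third has $L-r_i-\gamma$ bits. Hence $i$ is predicted with probability at most $2^{2M-\gamma}=2^{-M}\le\beta/32$.

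By Markov's inequality, the three kinds together include $h/2$ or more indices with probability at most $3\beta/16$. Adding the probability of an irregular pair gives at most $7\beta/16<\beta/2$. ∎

**Proof of Theorem 5.1.** If $R$ diverges on a test list, that list has $t=\infty$. If $t>nL$ on a list $z$ or $w(p,\varnothing,z)$, that list satisfies the bound, because there $D\le11L+10$. So assume that $R$ is tame.

The number $N=|H(p)|=h\gamma+n$ does not depend on $p$, and $n\le N\le2h\gamma$. By Lemmas 5.3 and 5.4, with probability at least $\beta/2$ we have simultaneously

$$p>b_{h+1},\qquad \alpha_p>m-2,\qquad \ell(v_p)\ge h/2.$$

Sum Lemma 5.2 over $p>b_{h+1}$ and divide by $L$. It follows that some list $w=w(p,H(p),z)$ satisfies

$$t(R\;w)\ \ge\ 2^{N+1}\cdot\frac\beta2\cdot2^{m-2}\cdot\frac h2\ =\ \frac{2^m}{32m^2}\,h\,2^N\ \ge\ \frac{2^m}{3\cdot2^{16}\,m^5}\,N\,2^N.$$

The ratio $2^m/m^5$ is bounded below by a positive absolute constant. Hence $t(R\;w)\ge c_1N2^N$ for an absolute $c_1>0$.

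On this list, $\mathtt{bits}^o$ makes $2^{|H(p)\cap\{1,\dots,q-1\}|}$ calls at each position $q\le p$, and none later. The positions $q\le p-n$ contribute at most $L\,2^{N-n}\le2^N$ calls. The last $n$ positions contribute fewer than $2^{N+1}$. So $d(\mathtt{bits}^o\,w)\le30\cdot2^N$ and $D\le31\cdot2^N$, which gives $t(R\;w)\ge c\,D\log D$ for an absolute $c>0$. ∎
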